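\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[toc,page]{appendix}
\usepackage{marginnote}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\def\R{{\bf R}}
\def\T{{\cal T}}
\def\head#1{\medskip\noindent\textbf{#1.\enspace}}

\title{\bf Motion Invariance and the Depth\\ of Visual Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A visual feature is motion invariant if it stays attached to its pixel while the image is carried by an arbitrary smooth flow. We ask how deep a network must be to compute such features, for continuous color images with a black border and for features that are uniformly continuous in the supremum norm. Every such feature can be approximated, on all deformations of distortion at most $K$ of a compact family of images, by networks of size polynomial in $K$ and depth $O(\log K)$. With slightly less depth, shape is lost. Suppose that a feature can be approximated to every accuracy in depth $o(\log K/\log\log K)$, with polynomial size and with units of polylogarithmic Lipschitz constant. Then, on images that contain a fine color chart, it is close to a function of the color of the pixel alone. If it ignores objects disjoint from the one under the pixel, it is exactly such a function on all images. For gray-level images, it is always a function of the brightness of the pixel and of the maximum brightness. The lower bound needs no complexity assumption, and it covers norm-bounded convolution, max pooling and softmax attention.
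\end{abstract}

\section{Introduction}

An object that bends and stretches in front of a camera remains the same object, and each of its points remains the same point. Betti and Gori~\cite{BG} proposed to make this the source of supervision for vision: features should be constant along the optical flow, and all the other invariances should follow. Their guiding example is a shirt, to be recognized whether it is ironed or rumpled. They derived differential equations for filters that pursue this constraint (see also~\cite{BGM}), and argued that it explains the hierarchical organization of visual systems. Two questions lie beneath this program. Can a network of reasonable size compute the features that the principle asks for? And does the principle really force depth?

\marginnote{Small and large deformations.}
The stability theory of convolutional representations~\cite{Mallat,BM} controls deformations close to the identity, while motion accumulates large ones. Universal approximation theorems for equivariant networks~\cite{Yarotsky,KS} apply on compact sets of inputs, and do not tell how the network must grow with the deformation. On the negative side, Sergeant-Perthuis, Maier, Bruna and Oyallon~\cite{SMBO} proved that a Lipschitz operator on scalar $L^p$ fields, $p<\infty$, that commutes with all diffeomorphisms is a pointwise nonlinearity. They observed that this fails for $p=\infty$. Indeed, on continuous images the supremum norm allows invariants that describe how regions of different colors touch and enclose each other. For generic gray-level images this information is a Reeb tree, as shown by Sundaramoorthi, Petersen, Varadarajan and Soatto~\cite{SPVS}.

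\marginnote{Topology and computation.}
Results on the cost of such invariants mostly concern black and white figures. Minsky and Papert~\cite{MP} showed that the topological predicates of finite perceptron order are functions of the Euler number. Kuijpers, Paredaens and Van den Bussche~\cite{KPV} characterized the closed semi-algebraic figures that topological first-order sentences cannot tell apart. Particular tasks, such as reachability in a grid, are $\mathsf{NC}^1$-hard~\cite{ABCDR}, which gives conditional lower bounds for transformers~\cite{Liu}.

\marginnote{A threshold in depth.}
This paper treats all stable motion invariant features of color images, and networks of growing depth. We show that depth logarithmic in the distortion suffices for every one of them. For norm-bounded networks of polynomial size, losing more than a doubly logarithmic factor in depth makes the features collapse onto color, in the sense of Theorem~\ref{thm:collapse}. Thus the rigidity found in~\cite{SMBO} returns in the supremum norm, for a computational reason, and depth removes it.

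The plan of the lower bound is that of~\cite{MP,KPV}: use parity to find a surgery that a weak machine cannot detect, and then simplify the picture by surgeries. With continuous colors there is no finite list of contours to simplify. We use a surgery that knot theorists call mutation, and derive from it an inclusion--exclusion law for images, in the spirit of the cutting and pasting of manifolds~\cite{KKNO}. This law dissolves an arbitrary image into colored dots.

\section{Driving principles and main results}
\label{sec:main}

The retina is the square $X=[0,1]^2$, with interior $X^\circ$ and center $o$. Colors belong to $Q=[0,1]^m$, with the maximum norm, and $0$ is black. An \emph{image} is a continuous map $C\colon X\to Q$ that vanishes on $\partial X$, and $\|C\|$ is its supremum norm. A \emph{feature} assigns a number $F(C,x)\in[0,1]$ to each image $C$ and each pixel $x\in X^\circ$. The analysis rests on three principles.

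\begin{itemize}
\item {\em Motion invariance}\\
A \emph{motion} is the time-one map $h$ of a smooth time-dependent velocity field $v$ supported in a compact subset of $X^\circ$. Motions form a group. We require
\begin{equation}
F(C\circ h,x)=F(C,h(x))
\label{eq:inv}
\end{equation}
for all images, pixels and motions. This is the integrated form of the transport constraint $\partial_tF+v\cdot\nabla F=0$ of~\cite{BG}, imposed on every video that is carried by such a field.

\item {\em Stability}\\
There is a nondecreasing $\omega$, with $\omega(\delta)\to0$ as $\delta\to0$, such that
\begin{equation}
|F(C,x)-F(C',x)|\le\omega(\|C-C'\|).
\label{eq:stab}
\end{equation}
A feature that satisfies (\ref{eq:inv}) and (\ref{eq:stab}) is \emph{admissible}.

\item {\em Economy of computation}\\
The feature is to be approximated by a feedforward network of limited depth, size and weights. By (\ref{eq:inv}), $F(\cdot,o)$ determines $F$, so we read the output at the single pixel $o$.
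\end{itemize}

Admissible features are plentiful. For any template image $C_*$, the matching error $\inf\{\|C\circ h-C_*\|: h(o)=x\}$ is one of them.

\head{Networks}
A network is a finite collection of units with values in $[0,1]$, arranged in layers $0,\dots,L$, one of which is the output. A unit of layer $0$ has the form $e(C(y))$, where $y\in X$ and $e\colon Q\to[0,1]$ are arbitrary. Every other unit reads units $u_1,u_2,\dots$ of earlier layers and is of one of two kinds:
\begin{equation}
\psi(u_1,u_2)\quad\hbox{(local)},\qquad\quad
{\bf E}\max_r\,(u_r+\xi_r)\quad\hbox{(pooling)}.
\label{eq:units}
\end{equation}
Here $\psi$ is $B$-Lipschitz for the maximum norm, and $\xi$ is a random vector with entries in $[-\infty,0]$ and $\max_r\xi_r=0$, whose law is a parameter of the unit. A pooling unit may have any number of inputs. If there are at most $S$ units, the \emph{cost} of the network is
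\[
\kappa=L\log(BL\log S),
\]
where logarithms are binary and we always take $L\ge1$ and $B,S\ge2$.

\marginnote{Convolution, pooling and attention.}
Maxima and weighted averages are pooling units. A convolutional unit with a ReLU, clipped to $[0,1]$, consists of two averages and a local unit, with $B$ the $\ell^1$ norm of the filter. The soft maximum ${\rm sm}_\beta(u)=\beta^{-1}\ln({\rm mean}_r\,e^{\beta u_r})$ is the pooling unit with $\xi_r=(g_r-\max_ig_i)/\beta$, where the $g_r$ are independent standard Gumbel variables. For scores $s_r$ and values $u_r$ in $[0,1]$ and $\beta\ge1$, put $s'_r=(s_r+\beta^{-1}\ln(1+u_r))/2$. Then
\[
\frac{\sum_re^{\beta s_r}u_r}{\sum_re^{\beta s_r}}
=\exp\bigl(2\beta\,[{\rm sm}_{2\beta}(s')-{\rm sm}_{2\beta}(s/2)]\bigr)-1,
\]
so attention takes three layers with $B=O(\beta)$. Receptive fields are unrestricted, and weights need not be shared.

\head{What depth can achieve}
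The \emph{distortion} of a motion $h$ is the larger of the Lipschitz constants of $h$ and $h^{-1}$. For a set $\T$ of images, let $\T_K$ consist of the images $C\circ h$ with $C\in\T$ and $h$ of distortion at most $K$.

\begin{theorem}[Universality]
\label{thm:universal}
Let $F$ be admissible, let $\T$ be a compact set of images, and let $\eta>0$. For every $K\ge2$ there is a network $N$, of depth $O(\log K)$ and size $K^{O(1)}$ and with $1$-Lipschitz local units, such that
\[
|N(C)-F(C,o)|\le\eta\qquad\hbox{for all }C\in\T_K.
\]
The implied constants depend only on $m$, $\omega$, $\T$ and $\eta$.
\end{theorem}

\head{What is left without depth}
Call an admissible $F$ \emph{shallow} if the following holds for every two images $C_0,C_1$ and every $\eta>0$. For arbitrarily large $K$, some network of cost at most $\eta\log K$ is within $\eta$ of $F(\cdot,o)$ on all the images $C_0\circ h$ and $C_1\circ h$, where $h$ is a motion that fixes $o$ and has distortion at most $K$.

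If $F$ is not shallow, there are therefore two images and an $\eta>0$ such that, for all large $K$, every network that is $\eta$-accurate on these deformations satisfies
\begin{equation}
L\log(BL\log S)>\eta\log K.
\label{eq:lower}
\end{equation}
When $B$ and $\log S$ are polylogarithmic in $K$, this gives $L=\Omega(\log K/\log\log K)$. When $L$ and $B$ are bounded, it gives $S\ge\exp(K^{\Omega(1)})$.

\marginnote{Color charts and clutter.}
The \emph{dot} of color $c$ is the function $d_c(y)=(1-|y|)_+\,c$ on $\R^2$. The \emph{chart} $Z_q$ is a fixed picture on a closed disk $D$. It has one translated dot of each color in $\{0,1/q,\dots,1\}^m$, with disjoint supports in the interior of $D$, and it is black elsewhere. An image $C$ \emph{contains a chart of order $q$ away from $x$} if $\|C\circ\iota-Z_q\|\le1/q$ for some topological embedding $\iota\colon D\to X^\circ\setminus\{x\}$. The chart may thus be tiny, deformed, and anywhere in the image.

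We say that $F$ \emph{ignores clutter} if $F(C+C',x)=F(C,x)$ whenever there are two disjoint closed topological disks in $X^\circ$, one containing $x$ and the support of $C$, and the other containing the support of $C'$.

\begin{theorem}[Collapse onto color]
\label{thm:collapse}
Let $F$ be admissible.
\begin{enumerate}
\item[(a)] If $F$ is shallow, there is $\rho\colon Q\to[0,1]$ such that
\[
|F(C,x)-\rho(C(x))|\le6\,\omega(1/q)
\]
whenever $C$ contains a chart of order $q$ away from $x$.
\item[(b)] If $F$ ignores clutter, it is shallow if and only if $F(C,x)=\rho(C(x))$ for some $\rho$ and all $C,x$.
\item[(c)] If $m=1$, then $F$ is shallow if and only if $F(C,x)=\rho(C(x),\max C)$ for some continuous $\rho\colon[0,1]^2\to[0,1]$ and all $C,x$.
\end{enumerate}
\end{theorem}

Some hypothesis on the image is needed in (a), because $F(C,x)=\|C\|$ is shallow. For an example on the other side, take the infimum of $\max_\gamma|C|$ over the paths $\gamma$ from $x$ to $\partial X$. This feature is admissible and ignores clutter, and it distinguishes a black pixel inside a white ring from one outside. So it obeys (\ref{eq:lower}).

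The collapse can also be stated with no target feature, which is the situation in unsupervised learning.

\begin{corollary}
\label{cor:learning}
Let $N_2,N_3,\dots$ be networks such that $N_K$ has cost $o(\log K)$ and $|N_K(C)-N_K(C')|\le\omega(\|C-C'\|)$ for all $C,C'$. Suppose that, for every image $C$,
\[
\sup_h|N_K(C\circ h)-N_K(C)|\longrightarrow0,
\]
where $h$ runs over the motions that fix $o$ and have distortion at most $K$. If $C$ and $C'$ contain charts of order $q$ away from $o$, and $C(o)=C'(o)$, then
\[
\limsup_{K\to\infty}|N_K(C)-N_K(C')|\le12\,\omega(1/q).
\]
\end{corollary}

These results bear on three questions suggested by~\cite{BG}, to which we return after the proofs.
\begin{enumerate}
\item[$Q1$] {\em Does motion invariance by itself call for a hierarchical architecture?}
\item[$Q2$] {\em What does a network represent if it attains the invariance without the depth?}
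\item[$Q3$] {\em Can the amount of supervision be independent of the amount of deformation?}
\end{enumerate}

\section{Visual constraints}
\label{sec:constraints}

We first show that an admissible feature is a topological invariant, and then that a shallow one obeys a further constraint. We use freely the Schoenflies theorem and the classification of compact surfaces~\cite{Moise}. All homeomorphisms are understood to preserve orientation.

\head{From images to scenes}
A \emph{scene} is an oriented two-sphere $\Sigma$ with a continuous map $C\colon\Sigma\to Q$ and two distinct \emph{marks} $x,\infty\in\Sigma$, such that $C(\infty)=0$. An image with a chosen pixel gives a scene on $X/\partial X$, in which $\infty$ is the collapsed boundary.

\begin{lemma}
\label{lem:homeo}
Let $F$ be admissible.
\begin{enumerate}
\item[(i)] $F(C,\cdot)$ is continuous, and (\ref{eq:inv}) holds for every homeomorphism $h$ of $X^\circ$. Hence $F$ is well defined on scenes, and satisfies (\ref{eq:stab}) on them.
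\item[(ii)] Let $\phi\colon\Sigma\to\Sigma$ be a uniform limit of homeomorphisms. Then $F$ has the same value on a scene $C$ and on $C\circ\phi$, if the marks of the latter are placed at preimages of the marks of the former.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $x'$ is near $x$, some motion $g$ uniformly near the identity sends $x$ to $x'$. Then $|F(C,x')-F(C,x)|\le\omega(\|C\circ g-C\|)$, which gives continuity.

Identify $X^\circ$ smoothly with a sphere minus the point $\infty$. Every homeomorphism of the sphere is a uniform limit of diffeomorphisms~\cite{Munkres}. If it fixes $\infty$, these can be altered in shrinking neighborhoods of $\infty$ so as to be the identity near that point. A compactly supported diffeomorphism of the plane is the end of a compactly supported smooth isotopy from the identity~\cite{Smale}, and so it is a motion. Thus $h$ is a uniform limit on the sphere of motions, and (\ref{eq:inv}) passes to the limit by stability and continuity.

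(ii) Let $h_n\to\phi$. After composing $h_n$ with homeomorphisms that tend to the identity, we may assume that it sends marks exactly to marks. Then $C\circ h_n$ has the same value as $C$, and it converges uniformly to $C\circ\phi$.
\end{proof}

\head{The cost of parity}
The only fact about networks that the lower bound needs is the following one, proved in Appendix~\ref{app:parity}. For $z\in\{0,1\}^k$, write ${\rm par}(z)=z_1+\dots+z_k\bmod2$.

\begin{proposition}
\label{prop:parity}
For each $\Delta\in(0,1]$ there is $c(\Delta)>0$ with the following property. Let the units of layer $0$ of a network $N$ be functions of $z\in\{0,1\}^k$, each depending on at most one coordinate. If $|p_0-p_1|=\Delta$ and $|N(z)-p_{{\rm par}(z)}|\le\Delta/3$ for at least nine tenths of the points $z$, then $N$ has cost at least $c(\Delta)\log k$.
\end{proposition}

\head{Mutation}
Let $\gamma$ be a simple closed curve in a scene, parametrized by the unit circle and avoiding the marks. Suppose that $C(\gamma(-\theta))=C(\gamma(\theta))$ for every unit vector $\theta$. Cut the sphere along $\gamma$ and glue the two disks back by $\gamma(\theta)\mapsto\gamma(-\theta)$. The colors still match, so we obtain a new scene, the \emph{mutant}.

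\marginnote{Two half turns are a motion; one is a mutation.}
\begin{lemma}
\label{lem:mutation}
A shallow feature has the same value on a scene and on each of its mutants.
\end{lemma}

\begin{proof}
Identify $\Sigma\setminus\{\infty\}$ with $X^\circ$ so that $x=o$ and $\gamma(\theta)=p+r\theta$, reversing $\gamma$ if necessary. We can arrange that the closed disk of radius $3r$ about $p$ lies in $X^\circ$, and that either $p=o$ or $|p-o|>3r$. Precompose with a monotone radial map that sends the radii in $[r,2r]$ to $r$ and is the identity at radii below $r$ and above $3r$. This gives an image $C_0$ that is constant on the radial segments of the annulus $r\le|y-p|\le2r$. Let $C_1$ be obtained from $C_0$ by a half turn of the disk $|y-p|\le r$. By Lemma~\ref{lem:homeo}, the values of $F$ on the scene and on its mutant are $p_0=F(C_0,o)$ and $p_1=F(C_1,o)$.

Divide the annulus into $k$ rings of width $r/k$. Let $\tau_j$ be a smooth function of the radius that equals $1$ at all radii below the $j$-th ring and $0$ at all radii above it, with $|\tau_j'|\le2k/r$. For $z\in\{0,1\}^k$ put, in complex notation,
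\[
h_z(p+y)=p+y\,\exp\Bigl(i\pi\sum_jz_j\tau_j(|y|)\Bigr),
\qquad C^z=C_{{\rm par}(z)}\circ h_z.
\]
The map $h_z$ is a motion that fixes $o$. In polar frames its differential is a shear by at most $4\pi k$, so its distortion is at most $14k$. By (\ref{eq:inv}), $F(C^z,o)=p_{{\rm par}(z)}$.

Nevertheless, the color of $C^z$ at any point depends on at most one bit of $z$. Beyond the annulus, $C^z=C_0$. On the inner disk, $h_z$ is a half turn when $z$ is odd and the identity when $z$ is even, so again $C^z=C_0$. On the $j$-th ring, $C_0$ and $C_1$ coincide and are invariant under half turns, and the bits other than $z_j$ only add a multiple of $\pi$ to the angle.

Suppose that $\Delta=|p_0-p_1|>0$, and take $k=\lfloor K/14\rfloor$. By Proposition~\ref{prop:parity}, a network that is $\Delta/3$-accurate on the images $C^z$ has cost at least $c(\Delta)\log k$. For $\eta<\min(\Delta/3,c(\Delta))$ and large $K$, this contradicts shallowness.
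\end{proof}

\section{Cutting and pasting images}
\label{sec:cut}

In this section $F$ is shallow, unless stated otherwise.

\head{Sums of patterns}
A \emph{pattern} is a compactly supported continuous map $a\colon\R^2\to Q$. It may carry the mark $x$, the mark $\infty$ (at a black point), both, or neither. Consider a formal sum $a_1+\dots+a_n$ in which each mark occurs exactly once. For each $a_i$ take a closed disk that contains its support and its marks in the interior. Embed these disks disjointly in a sphere, preserving orientation, and paint the rest black. Up to homeomorphism the resulting scene does not depend on the choices, so $F(a_1+\dots+a_n)$ is defined. Changing every $a_i$ by at most $\delta$ changes this value by at most $\omega(\delta)$, however large $n$ is.

For two sums with the same marks, write $U\equiv V$ if $F(U+W)=F(V+W)$ for every sum $W$ that supplies exactly the missing marks. This equivalence relation is compatible with addition. We say that $U$ \emph{absorbs} an unmarked pattern $a$ if $U+a\equiv U$.

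Call $\phi\colon\R^2\to\R^2$ a \emph{collapse} if it is a locally uniform limit of homeomorphisms $h_n$ with $|h_n(y)|\ge|y|-{\rm const}$. The supports of the patterns $a\circ h_n$ then stay in a fixed disk, and the proof of Lemma~\ref{lem:homeo}(ii) gives
\begin{equation}
a\circ\phi\equiv a,
\label{eq:collapse}
\end{equation}
with marks placed at preimages. We write $y=(s,t)$ for points of the plane.

\begin{lemma}[Exchange]
\label{lem:exchange}
Let the patterns $a$ and $b$ agree on a line $s=s_0$ that contains no mark. Let $a|b$ be equal to $a$ on the left of the line and to $b$ on the right, with the marks following their halves. Then $a+b\equiv a|b+b|a$. The same holds for horizontal lines.
\end{lemma}

\begin{proof}
Take a round disk, centered on the line, that contains the supports and marks of both patterns in its interior. Embed $a$ in the Riemann sphere by restricting $\iota(s,t)=e^{\epsilon(s-s_0+it)}$ to this disk, and embed $b$ by $-\iota$. For small $\epsilon>0$ these are disjoint embeddings. Place the other patterns far from the unit circle. The colors on the unit circle are invariant under a half turn, and mutation along it exchanges the left halves of $a$ and $b$. Now apply Lemma~\ref{lem:mutation}. For a horizontal line, first rotate the patterns.
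\end{proof}

\marginnote{Many small folds make a large copy.}
\begin{lemma}[Mirror]
\label{lem:mirror}
A pattern $a$ whose marks lie in $\{s\le s_0\}$ absorbs the unmarked pattern $(s,t)\mapsto a(s_0+|s|,t)$. In particular, $d_c$ absorbs $d_c$.
\end{lemma}

\begin{proof}
Fix $\epsilon>0$, and put $s_j=s_0+j\epsilon$ and $b_j(s,t)=a(s_j+|s|,t)$. Let $w_j\colon\R\to\R$ be the path of unit speed that equals the identity on $(-\infty,s_1]$, turns successively at the values
\[
s_1,\ s_0,\ s_2,\ s_1,\ \dots,\ s_j,\ s_{j-1},
\]
and then increases to $+\infty$. For $j=0$ it is the identity. Put $a_j(s,t)=a(w_j(s),t)$, with the marks of $a$ in their original positions.

Cut $a_j$ where the last ascent of $w_j$ passes through $s_{j+1}$. Cut $b_j$ at $s=-\epsilon$, where the path $s_j+|s|$ descends through $s_{j+1}$. The colors on both cuts are $a(s_{j+1},\cdot)$, so Lemma~\ref{lem:exchange} applies after a translation. The left part of $a_j$ followed by the right part of $b_j$ is $a_{j+1}$. The other two parts form a translate of $b_{j+1}$. Hence
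\[
a+b_0\equiv a_1+b_1\equiv a_2+b_2\equiv\cdots.
\]
For large $j$ we have $b_j=0$, and so $a+b_0\equiv a_j$.

The running maximum $\bar w_j$ of $w_j$ is within $\epsilon$ of $w_j$, and $(s,t)\mapsto(\bar w_j(s),t)$ is a collapse that fixes the marks. By (\ref{eq:collapse}), $a_j$ is therefore within $\omega_a(\epsilon)$ of a pattern equivalent to $a$, where $\omega_a$ is the modulus of continuity of $a$. Thus $|F(a+b_0+W)-F(a+W)|\le\omega(\omega_a(\epsilon))$ for every $W$ that supplies the missing marks. Let $\epsilon\to0$.
\end{proof}

\head{Reduction to dots}
For a pattern $a$, let $a^\bullet$ be the sum that has, for each mark $y$ of $a$, one dot $d_{a(y)}$ carrying that mark at its center. If $a$ is unmarked, the sum is empty.

\begin{proposition}
\label{prop:reduce}
Let $Z$ be an unmarked sum that absorbs $d_c$ for every $c$ in a compact set $\Gamma\subset Q$. Let $\delta>0$, and suppose that all values of the pattern $a$ lie within $\delta/2$ of $\Gamma$. Then
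\[
|F(a+Z+W)-F(a^\bullet+Z+W)|\le2\,\omega(\delta)
\]
for every sum $W$ that supplies the missing marks.
\end{proposition}

\begin{proof}
Let $A$ be a closed rectangle with sides parallel to the axes, possibly a segment or a point, and let $P_A$ be the nearest-point projection onto $A$. Define the pattern
\[
[A](y)=(1-|y-P_Ay|)_+\;a(P_Ay),
\]
carrying those marks of $a$ that lie in $A$. It shows the part of $a$ in $A$, with an edge that fades to black.

Suppose that a vertical line that avoids the marks cuts $A$ into a left part $A_1$ and a right part $A_2$, and put $A_{12}=A_1\cap A_2$. On the closed left half-plane, $P_{A_1}=P_A$ and $P_{A_2}=P_{A_{12}}$. On the closed right half-plane, the roles of $A_1$ and $A_2$ are exchanged. Hence $[A_1]|[A_2]=[A]$ and $[A_2]|[A_1]=[A_{12}]$, and Lemma~\ref{lem:exchange} gives
\begin{equation}
[A_1]+[A_2]\equiv[A_1\cup A_2]+[A_1\cap A_2].
\label{eq:valuation}
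\end{equation}
The same holds for horizontal cuts.

Choose a square grid whose lines avoid the marks, so fine that no cell contains two marks and that $a$ oscillates by at most $\delta/2$ on each cell. Call $[A]$ \emph{elementary} if $A$ is a cell, an edge or a vertex of the grid. We claim that for each grid rectangle $A$ there are sums $U,V$ of elementary patterns, with $U$ unmarked, such that
\[
[A]+U\equiv V.
\]
We use induction on the number of grid vertices in $A$. If $[A]$ is not elementary, a grid line cuts $A$ so that $A_1$, $A_2$ and $A_{12}$ all have fewer vertices. By (\ref{eq:valuation}) and the three induction hypotheses,
\[
[A]+V_{12}+U_1+U_2\equiv[A]+[A_{12}]+U_{12}+U_1+U_2\equiv V_1+V_2+U_{12}.
\]
The sum $V_{12}$ is unmarked, because $A_{12}$ lies on a grid line. This proves the claim. For a large rectangle $[A]=a$, so we have $a+U\equiv V$.

In each elementary pattern $[A]$ of $U$ and $V$, replace the factor $a(P_Ay)$ by a constant $c_A$. If $A$ contains a mark, take the color at the mark. Otherwise take a point of $\Gamma$ within $\delta$ of all the values of $a$ on $A$. Each pattern changes by at most $\delta$. Call the new sums $U'$ and $V'$.

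The new pattern is $d_{c_A}(y-P_Ay)$. The map $y\mapsto y-P_Ay$ is a collapse, being the limit of the homeomorphisms $y\mapsto y-\theta P_Ay$ as $\theta\uparrow1$. So the new pattern is equivalent to the dot $d_{c_A}$, with its mark, if any, at the center. Since $Z$ absorbs the unmarked dots, $Z+U'\equiv Z$ and $Z+V'\equiv Z+a^\bullet$. Therefore
\begin{align*}
F(a+Z+W)&=F(a+U'+Z+W)\approx F(a+U+Z+W)\\
&=F(V+Z+W)\approx F(V'+Z+W)=F(a^\bullet+Z+W),
\end{align*}
where each $\approx$ stands for an error of at most $\omega(\delta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:collapse}(a)]
Let $C$ contain a chart of order $q$ away from $x$. Using a cutoff on $\iota(D)$, change $C$ by at most $1/q$ so that it agrees exactly with the chart on a smaller disk, which still contains all the dots and a black margin around them. The scene is now a sum $a+Z_q$, where $Z_q$ is regarded as the sum of its dots and $a$ carries both marks.

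By Lemma~\ref{lem:mirror}, $Z_q$ absorbs $d_c$ for all $c$ in $\Gamma=\{0,1/q,\dots,1\}^m$. Every color is within $1/(2q)$ of $\Gamma$, so Proposition~\ref{prop:reduce} with $\delta=1/q$ gives
\[
|F(C,x)-\rho_q(C(x))|\le3\,\omega(1/q),\qquad
\rho_q(c):=F(d_c^{\,x}+d_0^{\,\infty}+Z_q),
\]
where superscripts indicate the marks. Applying this to an image that contains charts of orders $q$ and $q'$ and has color $c$ at $x$, we get $|\rho_q(c)-\rho_{q'}(c)|\le3\omega(1/q)+3\omega(1/q')$. So $\rho_q$ converges to some $\rho$ with $|\rho_q-\rho|\le3\omega(1/q)$, and (a) follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:collapse}(b)]
Let $F$ be shallow and ignore clutter. If $C$ has compact support in $X^\circ$, we can add a chart of any order as clutter without changing $F(C,x)$. Then (a) gives $F(C,x)=\rho(C(x))$. A general image is a uniform limit of such images with the same color at $x$. Conversely, $\rho(C(o))$ is computed by a single unit.
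\end{proof}

In part (c) no chart is given, and it has to be extracted from the image itself. This is done in Appendix~\ref{app:gray}.

\begin{proof}[Proof of Corollary~\ref{cor:learning}]
Pass to a subsequence that realizes the upper limit. The space of images is separable and the $N_K$ are equicontinuous, so a further subsequence converges pointwise to a function $f$. This function has modulus $\omega$ and is invariant under the motions that fix $o$. Hence the formula $F(C,x)=f(C\circ h)$, where $h$ is any motion with $h(o)=x$, defines an admissible feature. The networks $N_K$ show that it is shallow. Apply Theorem~\ref{thm:collapse}(a) to $C$ and to $C'$.
\end{proof}

\head{Addressing $Q1$ and $Q2$}
Consider an admissible feature that ignores clutter and uses anything beyond the color of its pixel. By (\ref{eq:lower}), norm-bounded networks of polynomial size for it must become deeper as the deformations grow, even with global receptive fields and attention $(Q1)$. Under the hypotheses of Corollary~\ref{cor:learning}, networks that become invariant without growing in this way respond, on images that contain a fine chart, essentially to color alone. This holds whatever learning rule produced them $(Q2)$.

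\section{Deep networks on a discrete retina}
\label{sec:deep}

We now prove Theorem~\ref{thm:universal}. The network divides the image into a bounded number of connected regions of nearly constant color, and records how they fit together. The first step is a variant of the Mapper construction~\cite{SMC}. The passage from overlapping to disjoint regions follows an idea from connected clustering~\cite{DELRSW}. Below, ``bounded'' means bounded independently of $K$ and of the image.

\head{Sampling}
Choose $\delta>0$ so that $\omega(2\delta')\le\eta$, where $\delta'=(2\cdot3^m+2)\delta$. By compactness, there is an integer $r$ such that every image of $\T$ oscillates by at most $\delta/3$ on sets of diameter at most $2/r$. Put $n=2r\lceil K\rceil$, and triangulate $X$ by the grid of spacing $1/n$ with one diagonal in each square. The point $o$ is a vertex. Join a new vertex $\infty$ to all the boundary vertices, to obtain a triangulated sphere.

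Let $C=C_*\circ h\in\T_K$, extended by black to this sphere. By Lemma~\ref{lem:homeo}(ii), this scene has the value $F(C,o)$. On each triangle, $C$ oscillates by at most $\delta/3$. The network reads only the quantized colors $c(y)=\lfloor C(y)/\delta\rfloor\in{\bf Z}^m$ of the vertices.

Divide $X$ into $r^2$ closed squares $A$ of side $1/r$. For each of them, take the vertices of the triangles that meet the connected set $h^{-1}(A)$, and call this set of vertices a \emph{patch}. The $r^2$ patches cover all vertices. Each is connected in the graph, and $C$ oscillates on it by at most $\delta$, so $c$ oscillates by at most $1$. Patches are used only in the analysis.

\head{Blocks and clusters}
For $p\in{\bf Z}^m$, a \emph{block with label $p$} is a connected component of $\{y:|c(y)-p|\le1\}$ that contains a vertex with $c(y)=p$. The blocks cover all vertices. Each block contains a whole patch, and blocks with the same label are disjoint. So there are at most $r^2(1+1/\delta)^m$ blocks.
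\marginnote{The number of blocks does not grow with the distortion.}

Distinct blocks whose labels are congruent modulo $3$ are disjoint. We go through the $3^m$ residue classes, one per round, and assign vertices to \emph{clusters}. All the blocks of the current class are treated in parallel, as follows.
\begin{itemize}
\item A block with no assigned vertex becomes a new cluster, with the same label.
\item In any other block, each connected component of the unassigned vertices is adjacent to an assigned vertex of that block. The component joins the cluster of the first such vertex, in a fixed ordering of the vertices.
\end{itemize}
The result is a partition of the vertices into a bounded number of connected clusters. Two vertices of a block have quantized colors at distance at most $2$. So, by induction, after round $i$ every vertex of a cluster with label $p$ satisfies $|c(y)-p|\le2i$.

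The \emph{region} of a cluster is the union of the closed dual cells of its vertices. Exactly three dual cells meet at each dual vertex, so a region is a compact connected surface in the sphere. On a region with label $p$ we have
\begin{equation}
|C-\delta p|\le\delta/3+\delta+2\cdot3^m\delta\le\delta'.
\label{eq:region}
\end{equation}

\head{The diagram}
A \emph{junction} is a point common to three regions. A \emph{border} is a connected component of the intersection of two regions. It is either a circle or an arc between two junctions. Three given regions share at most two junctions, since otherwise the graph $K_{3,3}$ would be planar. Each junction is an end of three borders. If two regions share a circle, they lie on opposite sides of it and share nothing else. Hence there are boundedly many junctions and borders.

Number the clusters, junctions and borders, and orient each border so that the cluster with the lower number is on its left. The \emph{diagram} of $C$ lists the labels of the clusters, the clusters that contain $o$ and $\infty$, the two clusters along each border, and the initial and final junctions of each arc. The number of possible diagrams is bounded.

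\begin{lemma}
\label{lem:diagram}
If $C,C'\in\T_K$ have the same diagram, then $|F(C,o)-F(C',o)|\le\eta$.
\end{lemma}

\begin{proof}
Map the junctions and the oriented borders of $C$ homeomorphically to those of $C'$ with the same numbers. This maps the boundary of each region onto the boundary of the corresponding region, respecting the boundary orientations. Both regions are connected surfaces of genus zero, so the map extends to a homeomorphism between them. The marks are interior points of corresponding regions, so the extension can be chosen to respect them. The extensions fit together into a homeomorphism $g$ of the sphere, and $\|C-C'\circ g\|\le2\delta'$ by (\ref{eq:region}). Lemma~\ref{lem:homeo} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Layer $0$ holds the indicators of the events $c(y)=p$. The units $1-u$, $\min(u_1,u_2)$ and $\max_ru_r$ implement Boolean connectives, and quantifiers over vertices, edges and triangles. So any fixed first-order condition on relations already computed takes bounded depth and size $n^{O(1)}$. The connected components of a graph with $O(n^2)$ nodes are obtained from its reflexive adjacency relation $R$ by $O(\log n)$ iterations of
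\[
R(y,y')\leftarrow\max_{y''}\,\min\bigl(R(y,y''),R(y'',y')\bigr).
\]

We need one such computation for the blocks, done in parallel for all labels. We need one in each of the $3^m$ rounds, and one more to group the dual edges between each pair of clusters into borders. All the remaining steps are first-order. This includes the numbering, since boundedly many objects can be selected one after another, in the order of their first vertex, triangle or edge. Thus the indicator of each diagram is computed in depth $O(\log n)$ and size $n^{O(1)}$.

For each diagram that occurs in $\T_K$, choose one image $C'\in\T_K$ with that diagram and multiply the indicator by $F(C',o)$. The output is the maximum of these products. Its error is at most $\eta$ by Lemma~\ref{lem:diagram}, and $n=O(K)$.
\end{proof}

\head{Addressing $Q3$}
The part of the network that computes the diagram depends on $F$ only through $\omega$. The feature itself enters through the final table, and one labeled example per diagram fills that table. The number of diagrams is bounded independently of $K$. So, for a compact family of templates, larger deformations are paid for in layers, while the number of examples stays bounded.

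\section{Discussion}

\marginnote{All or almost nothing.}
For stable features, motion invariance can be met in full at logarithmic depth. For norm-bounded networks of polynomial size, depth $o(\log K/\log\log K)$ leaves only features with the properties listed in Theorem~\ref{thm:collapse}. This gives a precise form to the thesis of~\cite{BG} that hierarchy is a consequence of motion. Several matters remain open.

\begin{itemize}
\item {\em The exact threshold}\\
The two bounds on depth differ by a factor $\log\log K$. The constants in both depend on the feature and on the images, and those of Theorem~\ref{thm:universal} can be very large.

\item {\em Large weights}\\
Inequality (\ref{eq:lower}) forces unbounded depth whenever $B$ and $\log S$ are $K^{o(1)}$. With polynomial $B$, an average followed by a steep ramp is a majority gate. Since the diagram is computed by $\mathsf{AC}^1$ circuits, excluding bounded depth and polynomial size in that range would show that nonuniform $\mathsf{TC}^0$ does not contain $\mathsf{AC}^1$.

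\item {\em Natural video}\\
We imposed invariance on all images and all smooth flows, without occlusion. The deformations in Lemma~\ref{lem:mutation} are tight twists, which may be rare in a given environment. A penalty averaged over natural video asks for less, and our lower bound does not apply to it directly.

\item {\em Learning the deep features}\\
The networks of Section~\ref{sec:deep} quantize their input and have units indexed by several pixels. They are constructed by hand, and they are not convolutional networks with small filters. Whether a learning law such as that of~\cite{BG} can find equivalent features is not addressed here.
\end{itemize}

\begin{appendices}

\section{The cost of parity}
\label{app:parity}

Limitations of norm-bounded networks of fixed depth on parity-like functions are known; see, for example, \cite{Hahn,RWL}. Here we need growing depth, together with maxima over many inputs. We follow the polynomial method of Razborov~\cite{Razborov} and Smolensky~\cite{Smolensky}. Averages are estimated by multilevel Monte Carlo~\cite{Giles}, which keeps the dependence on precision from compounding across layers.

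We use Smolensky's theorem in this form: there is $c_0>0$ such that a polynomial over ${\bf F}_3$ that agrees with parity on at least $85\%$ of $\{0,1\}^k$ has degree at least $c_0\sqrt k$.

Say that a function on $\{0,1\}^k$, with values in any set, has \emph{degree} at most $d$ if the indicator of each of its level sets is a polynomial over ${\bf F}_3$ of degree at most $d$. A function of $f_1,\dots,f_t$ has degree at most the sum of their degrees. A decision tree of depth $t$ whose tests have degree at most $d$ has degree at most $td$.

\begin{proof}[Proof of Proposition~\ref{prop:parity}]
Let $j_0$ be the least integer with $2^{-j_0}<\Delta/6$, and put
\[
b=\lceil\log B\rceil+2,\quad J=bL+j_0,\quad
T=\lceil c_1(J+\log S)\rceil,\quad\Lambda=4^bT^6,
\]
where $c_1\ge16$ is a large absolute constant. For each unit $u$ of layer $\ell$ and each $0\le j\le J-b\ell$, we construct a random function $u^{(j)}\colon\{0,1\}^k\to[0,1]$ of degree at most $\Lambda^\ell4^j$. We call it \emph{accurate} at $z$ if $|u^{(j)}(z)-u(z)|\le2^{-j}$. The construction does not depend on $z$. To bound the probability of failure, we fix $z$, condition on the functions of earlier layers, and assume that they are accurate at $z$.

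For layer $0$, take $u^{(j)}=u$, which has degree at most $1$. For a local unit, take $u^{(j)}=\psi(u_1^{(j+b)},u_2^{(j+b)})$. This is accurate, and its degree is at most $2\cdot4^b\Lambda^{\ell-1}4^j\le\Lambda^\ell4^j$.

Now let $u={\bf E}\,g(\xi)$ be a pooling unit, where $g(\xi)=\max_r(u_r+\xi_r)$. Put $I=j+2$. For $0\le i\le I$, let $g_i(\xi)$ be $\max_r(u_r^{(i)}+\xi_r)$ rounded down to a multiple of $2^{-i}$, and let $g_{-1}=0$. These numbers lie in $[0,1]$, and
\[
|g_i-g|\le2^{1-i},\qquad|g_i-g_{i-1}|\le6\cdot2^{-i}\qquad(0\le i\le I).
\]
Hence $\sum_{i=0}^I{\bf E}(g_i-g_{i-1})$ is within $2^{-j-1}$ of $u$. Estimate the $i$-th term by its mean over $t_i=T^34^{I-i}$ fresh independent samples of $\xi$. By Hoeffding's inequality, the error of this estimate exceeds $2^{-j-1}/(I+1)$ with probability at most
\[
2\exp\Bigl(-\frac{T^3}{18(I+1)^2}\Bigr)\le2e^{-T},
\]
because $8(I+1)\le T$. If this happens for no $i$, the sum of the estimates is within $2^{-j}$ of $u$.

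For a sampled $\xi$, the value $g_i(\xi)$ is found by binary search, with at most $i+1$ tests of the form ``$u_r^{(i)}+\xi_r\ge\theta$ for some $r$''. Each test is a disjunction of Boolean functions $f_r$ of degree at most $\Lambda^{\ell-1}4^i$. Replace it by Razborov's polynomial
\[
1-\prod_{\nu=1}^T\Bigl(1-\Bigl(\sum_r\alpha_{\nu r}f_r\Bigr)^2\Bigr),
\]
with fresh independent uniform coefficients $\alpha_{\nu r}\in{\bf F}_3$. This polynomial is Boolean valued, has degree at most $2T\Lambda^{\ell-1}4^i$, and is wrong at $z$ with probability at most $3^{-T}$.

Let $u^{(j)}$ be the sum of the estimates computed with these tests, clipped to $[0,1]$. Each sample uses at most $2(I+1)$ tests, so the degree of $u^{(j)}$ is at most
\[
\sum_{i=0}^It_i\cdot2(I+1)\cdot2T\Lambda^{\ell-1}4^i
=64(I+1)^2T^4\Lambda^{\ell-1}4^j\le\Lambda^\ell4^j.
\]
The probability that it is inaccurate is at most
\[
2(I+1)e^{-T}+2(I+1)\,3^{-T}\sum_it_i\le T^44^Je^{-T}.
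\]

There are at most $S(J+1)$ pairs $(u,j)$. So all the functions are accurate at $z$, except with probability at most $ST^54^Je^{-T}$, which is below $1/100$ when $c_1$ is large. For some outcome of the random choices, $N^{(j_0)}$ is therefore accurate on $99\%$ of the cube. The indicator that $N^{(j_0)}$ is closer to $p_1$ than to $p_0$ then equals parity on at least $89\%$ of the cube. Smolensky's theorem gives
\[
\Lambda^L4^{j_0}\ge c_0\sqrt k.
\]
Finally, $\log\Lambda=O_\Delta(\log(BL\log S))$ and $\kappa\ge1$, so $\log k=O_\Delta(\kappa)$.
\end{proof}

\section{Gray-level images}
\label{app:gray}

We prove Theorem~\ref{thm:collapse}(c). Let $m=1$. If $F(C,x)=\rho(C(x),\max C)$ with $\rho$ continuous, approximate $\rho$ by a Lipschitz function, and approximate $\max C$ by a maximum over a grid of $O(K^2)$ points. For fixed templates and accuracy the cost is $O(\log\log K)$, so $F$ is shallow.

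Conversely, let $F$ be shallow. The function
\[
\rho(c,M)=F(d_c^{\,x}+d_0^{\,\infty}+d_M)
\]
is continuous on $[0,1]^2$ by stability. We show that $F(C,x)=\rho(C(x),\max C)$. Both sides are continuous in $(C,x)$. So we may assume that $C$ is piecewise linear with compact support in $X^\circ$, and that $M=\max C$ is positive and attained at a point other than $x$. The scene is then $a+d_0^{\,\infty}$, where $a$ is the pattern $C$ with the mark $x$.

\head{A dot absorbs whatever is darker}
Suppose that an unmarked pattern has a convex support with the origin in its interior, and that it decreases strictly along each ray from the origin until it vanishes. Then a radial homeomorphism turns it into the dot of the same height. This applies to the pattern $d_\lambda(s_0+|s|,t)$, for $\lambda>0$ and $0\le s_0<1$, whose height is $(1-s_0)\lambda$. By Lemma~\ref{lem:mirror}, $d_\lambda$ therefore absorbs $d_c$ for all $c\in[0,\lambda]$. Proposition~\ref{prop:reduce}, with $\Gamma=[0,\lambda]$ and $\delta\to0$, now gives
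\begin{equation}
w+d_\lambda\equiv w^\bullet+d_\lambda\qquad\hbox{for every pattern $w$ with }\max w\le\lambda.
\label{eq:dark}
\end{equation}
It thus suffices to show that $a$ absorbs $d_M$, for then $a\equiv a+d_M\equiv d_{C(x)}^{\,x}+d_M$.

\head{Growing the dot}
The set of $\lambda\in[0,M]$ such that $a$ absorbs $d_\lambda$ contains $0$, and it is closed by stability. Let $\lambda$ be its largest element, and suppose that $\lambda<M$. By (\ref{eq:dark}), $a$ absorbs every unmarked pattern with maximum at most $\lambda$.

Choose Euclidean coordinates such that $a(0,0)=M$ and the mark is on the negative $s$-axis. Put $g(s)=a(s,0)$ and $s_1=\sup\{s\ge0:g(s)>\lambda\}$. Then $g(s_1)=\lambda$ and $g\le\lambda$ on $[s_1,\infty)$. Since $g$ is piecewise linear, it is affine on some interval $[s_0,s_1]$ with $0\le s_0<s_1$, and $\mu:=g(s_0)>\lambda$.

Move the origin to $(s_0,0)$. Let $\phi$ preserve the radius and act on the angle by a monotone map of the circle, of degree one, that sends $[-\pi/2,\pi/2]$ to $0$ and fixes $\pi$. This is a collapse that fixes the mark, and $a(\phi(y))=g(s_0+|y|)$ on the right half-plane. By (\ref{eq:collapse}) and Lemma~\ref{lem:mirror}, $a$ absorbs $g(s_0+|y|)$. Hence it absorbs the homeomorphic pattern $b(y)=g(s_0+|y|_\infty)$.

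The pattern $b$ exceeds $\lambda$ only in the interior of the square $A_*=\{|y|_\infty\le s_1-s_0\}$. Form the patterns $[A]$ of Proposition~\ref{prop:reduce} from $b$, and start from a square so large that $[A]=b$. Cut it successively along the four lines that contain the sides of $A_*$, each time keeping the part that contains $A_*$. The patterns of the discarded part and of the cut itself have maximum at most $\lambda$, so $a$ absorbs them. Four applications of (\ref{eq:valuation}) give
\[
a\equiv a+b\equiv a+[A_*].
\]
The pattern $[A_*]$ has convex support and height $\mu$, and it decreases strictly along rays until it vanishes. So $[A_*]\equiv d_\mu$, and $a$ absorbs $d_\mu$. Since $\lambda<\mu\le M$, this contradicts the choice of $\lambda$. Hence $\lambda=M$, and the proof is complete.\qed

\end{appendices}

\begin{thebibliography}{99}
\small

\bibitem{ABCDR} E.~Allender, D.~A.~Mix Barrington, T.~Chakraborty, S.~Datta, and S.~Roy. Planar and grid graph reachability problems. {\em Theory of Computing Systems}, 45, 2009.

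\bibitem{BG} A.~Betti and M.~Gori. Convolutional networks in visual environments. arXiv:1801.07110, 2018.

\bibitem{BGM} A.~Betti, M.~Gori, and S.~Melacci. Learning visual features under motion invariance. {\em Neural Networks}, 126, 2020.

\bibitem{BM} A.~Bietti and J.~Mairal. Group invariance, stability to deformations, and complexity of deep convolutional representations. {\em Journal of Machine Learning Research}, 20, 2019.

\bibitem{DELRSW} L.~Drexler, J.~Eube, K.~Luo, H.~R\"oglin, M.~Schmidt, and J.~Wargalla. Connected $k$-center and $k$-diameter clustering. In {\em ICALP}, 2023.

\bibitem{Giles} M.~B.~Giles. Multilevel Monte Carlo path simulation. {\em Operations Research}, 56, 2008.

\bibitem{Hahn} M.~Hahn. Theoretical limitations of self-attention in neural sequence models. {\em Transactions of the ACL}, 8, 2020.

\bibitem{KKNO} U.~Karras, M.~Kreck, W.~D.~Neumann, and E.~Ossa. {\em Cutting and Pasting of Manifolds; SK-Groups}. Publish or Perish, 1973.

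\bibitem{KPV} B.~Kuijpers, J.~Paredaens, and J.~Van den Bussche. Topological elementary equivalence of closed semi-algebraic sets in the real plane. {\em Journal of Symbolic Logic}, 65, 2000.

\bibitem{KS} W.~Kumagai and A.~Sannai. Universal approximation theorem for equivariant maps by group CNNs. arXiv:2012.13882, 2020.

\bibitem{Liu} Y.~Liu. Seeing vs.\ counting: complexity twins show where multimodal LLMs fail on diagrams. arXiv:2611.08998, 2026.

\bibitem{Mallat} S.~Mallat. Group invariant scattering. {\em Communications on Pure and Applied Mathematics}, 65, 2012.

\bibitem{MP} M.~Minsky and S.~Papert. {\em Perceptrons}. MIT Press, 1969.

\bibitem{Moise} E.~E.~Moise. {\em Geometric Topology in Dimensions 2 and 3}. Springer, 1977.

\bibitem{Munkres} J.~Munkres. Obstructions to the smoothing of piecewise-differentiable homeomorphisms. {\em Annals of Mathematics}, 72, 1960.

\bibitem{Razborov} A.~A.~Razborov. Lower bounds on the size of bounded depth circuits over a complete basis with logical addition. {\em Mathematical Notes}, 41, 1987.

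\bibitem{RWL} Y.~Ren, Z.~Wang, and J.~D.~Lee. Algorithmic separation between constant-depth and logarithmic-depth neural networks. arXiv:2607.25200, 2026.

\bibitem{SMBO} G.~Sergeant-Perthuis, J.~Maier, J.~Bruna, and E.~Oyallon. On non-linear operators for geometric deep learning. In {\em NeurIPS}, 2022. arXiv:2207.03485.

\bibitem{SMC} G.~Singh, F.~M\'emoli, and G.~Carlsson. Topological methods for the analysis of high dimensional data sets and 3D object recognition. In {\em Eurographics Symposium on Point-Based Graphics}, 2007.

\bibitem{Smale} S.~Smale. Diffeomorphisms of the 2-sphere. {\em Proceedings of the AMS}, 10, 1959.

\bibitem{Smolensky} R.~Smolensky. Algebraic methods in the theory of lower bounds for Boolean circuit complexity. In {\em STOC}, 1987.

\bibitem{SPVS} G.~Sundaramoorthi, P.~Petersen, V.~S.~Varadarajan, and S.~Soatto. On the set of images modulo viewpoint and contrast changes. In {\em CVPR}, 2009.

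\bibitem{Yarotsky} D.~Yarotsky. Universal approximations of invariant maps by neural networks. {\em Constructive Approximation}, 55, 2022.

\end{thebibliography}
\end{document}
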